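\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{^{\top}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An elementary proof of unbiased asymptotic normality\\
for quantile regression with fixed effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a panel with $n$ individuals and $T$ periods, fixed effects quantile
regression combines many nuisance parameters with a loss that is not
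differentiable. Galvao, Gu and Volgushev (2020) proved that the slope estimator
nevertheless has a centered normal limit when $n(\log T)^2/T\to0$. We give a
short proof of their theorem under their assumptions. The loss saved by fitting
an intercept is an integral of Lipschitz functions of binomial counts, and
comparing two binomial distributions shows that this saving hardly depends on
the slope. The proof needs no empirical process theory, no expansion of the
fitted effects and no distribution theory for ranks. Variants of it remove the
logarithm and cover $\beta$-mixing panels. A separate argument treats the minimum
distance estimator with independent observations.
\end{abstract}

\section{Introduction}

When individual effects cannot be differenced out of a panel model, each of them
has to be estimated from $T$ observations, and the resulting noise contaminates
the common parameters \citep{NS48}. With a smooth criterion the contamination is
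a bias of order $1/T$ \citep{HN04}, which is negligible if $n/T\to0$. That
conclusion rests on Taylor expansions of the sample criterion, and these are
unavailable in quantile regression (QR).

For the fixed effects estimator (FE-QR) of \citet{K04}, a centered normal limit
was obtained by \citet{KGM12} when $n^2(\log n)^3/T\to0$. The main theorem of
\citet[Theorem~1]{GGV20}, henceforth GGV, weakens this to $n(\log T)^2/T\to0$.
Their proof starts from the rates and the score expansion of \citet{KGM12}. It
then compares the fitted effects with infeasible ones by means of local empirical
process bounds, and controls the mean of a Bahadur remainder by the leave-one-out
method of \citet{VCC19}.

A more direct route was found by \citet{AHW26} and \citet{CW26}, the works
closest to ours. They profile out the intercepts, use convexity, and write the
profiled score as a rank statistic. Its mean is computed exactly in terms of beta
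distributions and then expanded on the quantile scale. Its fluctuations and its
dependence on the slope need further analysis; see \citet[Remark~3.5]{CW26} for
an outline. Under somewhat more smoothness than GGV assume, these papers identify
the bias and allow $n$ to exceed $T$, which we do not attempt. The question here
is how much of this machinery the theorem of GGV requires.

Our main contribution is a proof in which the profiled score never appears. The
profiled criterion equals an ordinary $p$-dimensional QR criterion minus the sum
of the \emph{gains}, the amounts of loss saved by fitting each intercept. A gain
is an integral over thresholds $y$ of a $1$-Lipschitz function of the number of
residuals below $y$. For fixed $y$ this number is binomial, and changing the
success probability by $x$ changes the mean of such a function by at most $T|x|$.
This bound, the variance of a sum of indicators and Hoeffding's inequality show
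that the gains can be ignored. The complete argument is in Appendices
\ref{app:tech} and \ref{app:fe}. We also reprove two companion results of GGV:
the FE-QR theorem for dependent data, and the theorem for the minimum distance
estimator (MD-QR) with independent data. Their Theorem~4, on MD-QR with dependent
data, is not treated.

Several ingredients are borrowed. The convexity method is due to \citet{P91} and
\citet{HP93}, and both 2026 papers above apply it to the profiled criterion. The
centering of the regressors is that of \citet{KGM12}. Bounding the mean and the
variance of independent remainders separately is the central idea of
\citet{VCC19} and GGV, and GGV also delete blocks of length $\log T$ to handle
dependence. The gain appears in the two-way analysis of \citet{CGWW26}, who study
it through a quadratic approximation and duality. Our formula for it follows at
once from the identity of \citet{Kn98}. What we add is the comparison of two
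gains threshold by threshold, without approximating either of them.

Section~\ref{sec:mod} defines the estimators, Section~\ref{sec:theo} states the
assumptions and results, and Section~\ref{sec:conc} concludes. The Appendix gives
the proofs, which use no result from the panel literature.

\section{The model and estimators}\label{sec:mod}

\subsection{The model}

We observe $(Y_{it},X_{it})\in\R\times\R^p$ for $i\le n$ and $t\le T$, with $p$
fixed. Put $Z_{it}=(1,X_{it}\tr)\tr$. For a fixed $\tau\in(0,1)$, the conditional
$\tau$-quantile of $Y_{it}$ given $Z_{it}$ is
\begin{equation}\label{eq:model}
q_{i,\tau}(Z_{it})=\alpha_{i0}(\tau)+X_{it}\tr\beta_0(\tau)
=Z_{it}\tr\gamma_{i0}(\tau).
\end{equation}
The $\alpha_{i0}(\tau)$ are unrestricted constants, and we usually omit the
argument $\tau$. Let $u_{it}=Y_{it}-q_{i,\tau}(Z_{it})$,
$\psi(u)=\tau-\ind\{u\le0\}$ and $\rho_\eta(u)=u(\eta-\ind\{u\le0\})$.

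\subsection{The estimators}

The FE-QR estimator $\widehat\beta_{FE}$ is the slope component of any measurable
choice of
\[
(\widehat\alpha,\widehat\beta_{FE})\in\argmin_{\alpha\in\R^n,\ \beta\in\R^p}
\sum_{i=1}^n\sum_{t=1}^T\rho_\tau(Y_{it}-\alpha_i-X_{it}\tr\beta).
\]

The MD-QR estimator of \citet{GW15} averages separate regressions. Let
$\widehat\gamma_i(\eta)$ be a minimizer of
$\sum_t\rho_\eta(Y_{it}-Z_{it}\tr\gamma)$, chosen measurably from the data of
individual $i$. Let $J=(0,I_p)$ and $\widehat\beta_i=J\widehat\gamma_i(\tau)$.
With the weights of \citet{HK92}, as used by GGV,
\[
\widehat\beta_{MD}=\Big(\sum_{i=1}^n\widehat W_i^{-1}\Big)^{-1}
\sum_{i=1}^n\widehat W_i^{-1}\widehat\beta_i,\qquad
\widehat W_i=J\widehat B_i^{-1}\widehat A_i\widehat B_i^{-1}J\tr,
\]
where, for a bandwidth $d_T>0$,
\[
\widehat A_i=\frac{\tau(1-\tau)}{T}\sum_{t=1}^TZ_{it}Z_{it}\tr,\qquad
\widehat B_i=\frac1T\sum_{t=1}^T
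\frac{2d_T\,Z_{it}Z_{it}\tr}
{Z_{it}\tr\{\widehat\gamma_i(\tau+d_T)-\widehat\gamma_i(\tau-d_T)\}}.
\]
These weights presuppose that \eqref{eq:model} also holds at levels near $\tau$.
As in GGV, the model is read in this way whenever MD-QR is discussed.

\section{Asymptotic theory}\label{sec:theo}

The assumptions below are those of GGV, and we keep their labels and their
numbering of the theorems. All limits are taken as $n,T\to\infty$.

\subsection{Basic assumptions}

All constants in the following conditions are independent of $i$.
\begin{itemize}
\item[(A0)] Individuals are independent, and each sequence
$(Y_{it},X_{it})_{t\in\mathbb Z}$ is strictly stationary.
\item[(A1)] $\|Z_{it}\|\le M$ almost surely, and the eigenvalues of
$\E[Z_{it}Z_{it}\tr]$ lie in $[c_\lambda,C_\lambda]\subset(0,\infty)$.
\item[(A2)] For $z$ in the support of the regressors, $Y_{i1}$ has a conditional
density $f_{Y_{i1}|Z_{i1}}(y|z)$ that is differentiable in $y$. The density is at
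most $f_{\max}$, and its derivative is at most $\overline{f'}$ in absolute value.
\item[(A3)] $f_{Y_{i1}|Z_{i1}}(q_{i,\eta}(z)|z)\ge f_{\min}>0$ for all such $z$
and all $\eta$ in a neighborhood of $\tau$.
\end{itemize}
Write $f_i(\cdot|x)$ for the density of $u_{i1}$ given $X_{i1}=x$, and define
\[
g_i=\frac{\E[f_i(0|X_{i1})X_{i1}]}{\E[f_i(0|X_{i1})]},\qquad
\widetilde X_{it}=X_{it}-g_i,\qquad
\Gamma_n=\frac1n\sum_{i=1}^n\E[f_i(0|X_{i1})\widetilde X_{i1}\widetilde X_{i1}\tr].
\]
Then $\|\widetilde X_{it}\|\le2M$ and
\begin{equation}\label{eq:orth}
\E[f_i(0|X_{i1})\widetilde X_{i1}]=0.
\end{equation}
By \eqref{eq:orth}, $\Gamma_n$ is the matrix in equation (6) of GGV. It is
positive semidefinite, so a non-singular limit of $\Gamma_n$ is positive definite.

\subsection{The independent case}

For FE-QR two further conditions are imposed.
\begin{itemize}
\item[(I)] The observations of each individual are i.i.d.\ over $t$, and
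$n(\log T)^2/T\to0$.
\item[(FI)] The matrices $\Gamma_n$ are non-singular, and the limits
$\Gamma=\lim\Gamma_n$ and
$L=\lim n^{-1}\sum_i\E[\widetilde X_{i1}\widetilde X_{i1}\tr]$ exist and are
non-singular.
\end{itemize}

\begin{theorem}\label{th:fe}
Under (A0)--(A3), (I) and (FI),
\[
\sqrt{nT}(\widehat\beta_{FE}-\beta_0)\dto
\mathcal N\big(0,\tau(1-\tau)\Gamma^{-1}L\Gamma^{-1}\big).
\]
\end{theorem}

GGV conjectured that the factor $(\log T)^2$ could be improved.
\citet[Corollary~3.3]{CW26} remove it when the derivatives of the densities are
uniformly equicontinuous near the quantile. A small change in our proof removes
it with no added assumption.

\begin{proposition}\label{pr:nolog}
Theorem~\ref{th:fe} remains true if the growth condition in (I) is replaced by
$n/T\to0$.
\end{proposition}

For MD-QR, let $A_i=\tau(1-\tau)\E[Z_{i1}Z_{i1}\tr]$,
$B_i=\E[f_i(0|X_{i1})Z_{i1}Z_{i1}\tr]$ and $W_i=JB_i^{-1}A_iB_i^{-1}J\tr$.
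\begin{itemize}
\item[(MI)] $d_T\to0$, $\log T/(Td_T^2)\to0$, and
$(n^{-1}\sum_iW_i^{-1})^{-1}$ tends to a positive definite matrix $\Sigma_1$.
\end{itemize}

\begin{theorem}\label{th:md}
Under (A0)--(A3), (I) and (MI),
$\sqrt{nT}(\widehat\beta_{MD}-\beta_0)\dto\mathcal N(0,\Sigma_1)$.
\end{theorem}

\begin{remark}[Idea of the proof for FE-QR]
Move the slope by $\eps=(nT)^{-1/2}$. Only thresholds with
$|y|\le\delta\asymp(\log T/T)^{1/2}$ contribute to the gains. By \eqref{eq:orth},
the probability that a residual lies below such a threshold moves by
$O(\eps\delta)$ rather than $O(\eps)$. Multiplying by $T$ observations, by the
length $2\delta$ of the range and by $n$ individuals gives a mean change of order
$nT\eps\delta^2\asymp\sqrt{n/T}\,\log T$. This is exactly the quantity that (I)
sends to zero, and it also bounds the variance of the change.
\end{remark}

\begin{remark}[Idea of the proof for MD-QR]
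Adding an observation to a quantile regression cannot reverse the sign of that
observation's residual. Together with exchangeability, this bounds the mean of
the Bahadur remainder with no need to estimate how far the fit moves. The device
is known from conformal prediction \citep{GCC25a,GCC25b}. We use a weighted
version, which also bounds the covariance of the remainder with the score. This
second bound is what covers the small bandwidths allowed by (MI), because the
remainder enters $\widehat W_i$ divided by $d_T$.
\end{remark}

\subsection{The dependent case}

Independence over time is now replaced by the following conditions.
\begin{itemize}
\item[(D1)] Each sequence $(Y_{it},X_{it})_{t\in\mathbb Z}$ is $\beta$-mixing,
with coefficient at lag $j$ at most $C_\beta b^j$, where $C_\beta$ and
$b\in(0,1)$ do not depend on $i$.
\item[(D2)] For $j>1$, the pair $(Y_{i1},Y_{i,1+j})$ has a density given
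$(Z_{i1},Z_{i,1+j})$, bounded uniformly in $i$ and $j$.
\item[(FD)] The matrices $\Gamma_n$ are non-singular, and the limits
$\Gamma=\lim\Gamma_n$ and
$\widetilde L=\lim n^{-1}\sum_i\Var\{T^{-1/2}\sum_t\widetilde X_{it}\psi(u_{it})\}$
exist and are non-singular.
\end{itemize}

\begin{theorem}\label{th:dep}
Under (A0)--(A3), (D1), (D2) and (FD), if $n(\log T)^4/T\to0$, then
\[
\sqrt{nT}(\widehat\beta_{FE}-\beta_0)\dto
\mathcal N\big(0,\Gamma^{-1}\widetilde L\Gamma^{-1}\big).
\]
\end{theorem}

We have corrected two misprints in the arXiv version of GGV. One is the sign of
$\alpha_{i0}$ in (FD). The other is an extra factor $\tau(1-\tau)$ in the limit;
this factor is already part of $\widetilde L$, which equals $\tau(1-\tau)L$ for
independent data. The proof follows that of Theorem~\ref{th:fe}. The counts are
no longer binomial, so the comparison of their means needs an additional argument.

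\section{Conclusion}\label{sec:conc}

The centered normal limit of FE-QR follows from two observations. The gain from
fitting an intercept depends on the data only through counts of residuals. Once
the regressors are centered, the distributions of these counts are nearly
insensitive to the slope. The method bounds the incidental parameter bias but
does not evaluate it. When $n/T$ does not vanish, the finer results of
\citet{AHW26} and \citet{CW26} are needed.

\appendix
\section{Appendix}

Throughout, $T$ is sufficiently large, and $c,C$ are positive constants that do
not depend on $i,t,n,T$ or on the threshold $y$. They may depend on the vector
$h$ introduced below. Apart from the central limit theorem, the proof of
Theorem~\ref{th:fe} uses two standard facts.
\begin{itemize}
\item \emph{Hoeffding's inequality.} An average of $k$ independent $[0,1]$-valued
variables exceeds its mean by $x\ge0$ or more with probability at most
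$e^{-2kx^2}$. The same bound holds for the lower tail.
\item \emph{The convexity lemma} \citep{P91}. If random convex functions on
$\R^p$ converge in probability at each point to a finite deterministic function,
then they converge in probability uniformly on compact sets.
\end{itemize}

\subsection{A technical result used in the proofs for FE-QR}\label{app:tech}

Let $\eps=(nT)^{-1/2}$. For $h\in\R^p$ put $v_{it}=\eps\widetilde X_{it}\tr h$,
so that $|v_{it}|\le C\eps$. Define the loss, the gain and the count
\begin{gather*}
Q_i(a,h)=\sum_{t=1}^T\rho_\tau(u_{it}-v_{it}-a),\qquad
G_i(h)=Q_i(0,h)-\min_aQ_i(a,h),\\
N_{ih}(y)=\sum_{t=1}^T\ind\{u_{it}-v_{it}\le y\}.
\end{gather*}
We use Knight's identity in the form
\begin{equation}\label{eq:knight}
\rho_\tau(u-a)-\rho_\tau(u)=\int_0^a(\ind\{u\le y\}-\tau)\,dy.
\end{equation}

\begin{lemma}\label{lem:gain}
Let $\varphi_y(k)=(k-\tau T)_+$ for $y<0$ and $\varphi_y(k)=(\tau T-k)_+$ for
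$y\ge0$. If $\delta>0$ and $N_{ih}(-\delta)\le\tau T\le N_{ih}(\delta)$, then
\[
G_i(h)=\int_{-\delta}^{\delta}\varphi_y(N_{ih}(y))\,dy.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:knight}, $Q_i(0,h)-Q_i(a,h)=\int_0^a\{\tau T-N_{ih}(y)\}\,dy$. The
integrand is nonincreasing, so there is $a^*\in[-\delta,\delta]$ such that it is
nonnegative to the left of $a^*$ and nonpositive to the right. The integral is
largest at $a=a^*$. Finally, $\varphi_y(N_{ih}(y))$ equals $|\tau T-N_{ih}(y)|$
between $0$ and $a^*$ and vanishes outside that interval.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fe}}\label{app:fe}

Substitute $\beta=\beta_0+\eps h$ and $\alpha_i=\alpha_{i0}+a_i-\eps g_i\tr h$ in
the FE-QR criterion. This shows that $\sqrt{nT}(\widehat\beta_{FE}-\beta_0)$
minimizes
\begin{align*}
\Lambda(h)&=\sum_i\Big\{\min_aQ_i(a,h)-\min_aQ_i(a,0)\Big\}\\
&=\sum_i\{Q_i(0,h)-Q_i(0,0)\}-\sum_i\{G_i(h)-G_i(0)\}.
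\end{align*}
The function $\Lambda$ is convex because each $Q_i$ is jointly convex. In Steps 1
and 2 the vector $h$ is fixed.

\medskip\noindent
\textbf{Step 1: the gains cancel.} We show that
\begin{equation}\label{eq:cancel}
\sum_i\{G_i(h)-G_i(0)\}=o_P(1).
\end{equation}
Let $\pi_{ih}(y)=\P(u_{i1}-v_{i1}\le y)$ and
$\delta=4f_{\min}^{-1}(\log T/T)^{1/2}$. By (A2) and (A3) there is $c_0>0$ with
$f_i(y|x)\ge f_{\min}/2$ for $|y|\le2c_0$. Since $2|v_{it}|\le\delta\le c_0$,
\begin{equation}\label{eq:sep}
\pi_{ih}(-\delta)\le\tau-f_{\min}\delta/4,\qquad
\pi_{ih}(\delta)\ge\tau+f_{\min}\delta/4,
\end{equation}
and the same holds for $\pi_{i0}$. By Hoeffding's inequality,
Lemma~\ref{lem:gain} applies at both $h$ and $0$, for all $i\le n$, with
probability at least $1-4nT^{-2}\to1$. On that event the sum in
\eqref{eq:cancel} equals
\[
\sum_i\int_{-\delta}^\delta D_i(y)\,dy,\qquad
D_i(y)=\varphi_y(N_{ih}(y))-\varphi_y(N_{i0}(y)).
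\]
We bound the unconditional second moment of this expression.

Write $N_{ih}(y)-N_{i0}(y)=\sum_t\xi_{it}(y)$, where
$\xi_{it}(y)=\ind\{u_{it}\le y+v_{it}\}-\ind\{u_{it}\le y\}$. By (A2) and
\eqref{eq:orth},
\begin{equation}\label{eq:xi}
\begin{gathered}
\E\xi_{it}(y)^2=\E|\xi_{it}(y)|\le C\eps,\\
|\E\xi_{it}(y)|=\Big|\E\int_0^{v_{it}}\{f_i(y+s|X_{it})-f_i(0|X_{it})\}\,ds\Big|
\le C\eps(|y|+\eps).
\end{gathered}
\end{equation}
Let $|y|\le\delta$. Since $\varphi_y$ is $1$-Lipschitz,
\begin{equation}\label{eq:second}
\E D_i(y)^2\le\E\Big\{\sum_t\xi_{it}(y)\Big\}^2\le CT\eps+C(T\eps\delta)^2.
\end{equation}
The mean of $D_i(y)$ depends only on the marginal laws of the two counts, which
are binomial. To compute it we may therefore replace the counts by
$\sum_t\ind\{U_t\le\pi_{ih}(y)\}$ and $\sum_t\ind\{U_t\le\pi_{i0}(y)\}$, with the
same independent uniform variables $U_t$. The Lipschitz property then gives
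$|\E D_i(y)|\le T|\pi_{ih}(y)-\pi_{i0}(y)|=T|\E\xi_{i1}(y)|$, and so
\begin{equation}\label{eq:first}
\int_{-\delta}^\delta|\E D_i(y)|\,dy\le CT\eps\delta^2.
\end{equation}
Put $\kappa=nT\eps\delta^2$. Independence across $i$ and the Cauchy--Schwarz
inequality yield
\begin{equation}\label{eq:total}
\E\Big(\sum_i\int_{-\delta}^\delta D_i\Big)^2
\le\Big(\sum_i\int_{-\delta}^\delta|\E D_i|\Big)^2
+2\delta\sum_i\int_{-\delta}^\delta\E D_i^2\le C(\kappa^2+\kappa).
\end{equation}
By (I), $\kappa\le C\sqrt{n/T}\,\log T\to0$. This proves \eqref{eq:cancel}.

\medskip\noindent
\textbf{Step 2: what remains is an ordinary QR criterion.} By \eqref{eq:knight},
\[
\sum_i\{Q_i(0,h)-Q_i(0,0)\}=-h\tr S+\sum_{i,t}\zeta_{it},\qquad
S=\eps\sum_{i,t}\widetilde X_{it}\psi(u_{it}),
\]
where $\zeta_{it}=\int_0^{v_{it}}(\ind\{u_{it}\le y\}-\ind\{u_{it}\le0\})\,dy$.
By (A2), $\E\zeta_{it}=\frac12\E[f_i(0|X_{it})v_{it}^2]+O(\eps^3)$. Also
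$|\zeta_{it}|\le|v_{it}|\ind\{|u_{it}|\le|v_{it}|\}$, so
$\E\zeta_{it}^2\le C\eps^3$. Hence $\sum_{i,t}\zeta_{it}$ has mean
$\frac12h\tr\Gamma_nh+O(\eps)$ and variance $O(\eps)$. The summands of $S$ are
independent, centered and bounded by $C\eps$, so Lindeberg's theorem gives
$S\dto\mathcal N(0,\tau(1-\tau)L)$.

\medskip\noindent
\textbf{Step 3: convexity.} By Steps 1 and 2, the convex function
$\Lambda(h)+h\tr S$ converges in probability to $\frac12h\tr\Gamma h$ for each
$h$, and hence uniformly on compact sets. Fix $x>0$. The vector $S$ is tight and
$\Gamma$ is positive definite. So, with probability tending to one, $\Lambda$ is
larger everywhere on the sphere $\|h-\Gamma^{-1}S\|=x$ than at its center. By
convexity, all minimizers then lie inside the sphere. Thus
$\sqrt{nT}(\widehat\beta_{FE}-\beta_0)=\Gamma^{-1}S+o_P(1)$, and the theorem
follows. \qed

\subsection{Proof of Proposition~\ref{pr:nolog}}

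Only Step 1 used the growth condition. Take $\delta=c_0$ there. By
\eqref{eq:sep}, the exceptional event has probability at most $4ne^{-cT}\to0$. We
sharpen the bounds on $D_i(y)$ for $-c_0\le y<0$. The case $0\le y\le c_0$ is the
same after replacing each count $N$ by $T-N$ and $\tau$ by $1-\tau$.

Let $\pi\le\pi'$ be the two numbers $\pi_{i0}(y),\pi_{ih}(y)$, and let $N\le N'$
be the corresponding counts built from the $U_t$. We have
$\pi'\le\tau-f_{\min}|y|/2+CT^{-1/2}$, so Hoeffding's inequality gives
$\P(N'>\tau T-1)\le Ce^{-cTy^2}$. Moreover,
\[
0\le\varphi_y(N')-\varphi_y(N)\le\sum_t\ind\{\pi<U_t\le\pi'\}\,
\ind\Big\{\sum_{s\ne t}\ind\{U_s\le\pi'\}>\tau T-1\Big\}.
\]
The two factors in each term are independent. By \eqref{eq:xi},
\[
|\E D_i(y)|\le CT\eps(|y|+\eps)e^{-cTy^2}.
\]
Next, $|D_i(y)|\le|\sum_t\xi_{it}(y)|\,\ind\{\max(N_{ih}(y),N_{i0}(y))>\tau T\}$.
The fourth central moment of $\sum_t\xi_{it}(y)$ is at most
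$C(T\eps+T^2\eps^2)$, and $T\eps\ge1$. The Cauchy--Schwarz inequality gives
\[
\{\E D_i(y)^2\}^{1/2}\le C\{(T\eps)^{1/2}+T\eps(|y|+\eps)\}e^{-cTy^2}.
\]
Integrate both bounds over $y$, using Minkowski's inequality for the second. The
variable $\int_{-\delta}^\delta D_i$ has mean $O(\eps)$ and second moment
$O(\eps)$. The left side of \eqref{eq:total} is therefore at most
$C(n^2\eps^2+n\eps)$, and $n\eps=\sqrt{n/T}\to0$. \qed

\subsection{Proof of Theorem~\ref{th:dep}}

Choose an integer $m$ with $\log T\le m\le C\log T$ and $C_\beta b^m\le T^{-5}$.
Consider $k$ successive blocks of observations of one individual, each starting
at least $m$ dates after the previous one ends. By the definition of
$\beta$-mixing and induction on $k$, their joint law is within $(k-1)T^{-5}$ in
total variation of the product of their laws \citep[cf.][]{Y94}.

Let $\widehat\pi$ be the fraction of dates at which $(Y_{it},X_{it})$ falls in a
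given set of probability $\pi$. It is a weighted average of the corresponding
fractions in the $m$ residue classes of dates modulo $m$. Each class has at least
$T/(2m)$ elements. Apply to each class the preceding comparison, Hoeffding's
inequality and Chernoff's bound
$\P\{\mathrm{Bin}(k,\pi)\le k\pi/2\}\le e^{-k\pi/8}$. For $x\ge0$ this gives
\begin{equation}\label{eq:tails}
\P(|\widehat\pi-\pi|\ge x)\le2me^{-Tx^2/m}+T^{-4},\qquad
\P(\widehat\pi\le\pi/2)\le me^{-T\pi/(16m)}+T^{-4}.
\end{equation}

We now follow Appendix~\ref{app:fe} with $\delta=8m/(f_{\min}\sqrt T)$. Then
$\kappa\le C\sqrt{n/T}(\log T)^2\to0$. Note that $T^{-1}\le\eps\le T^{-1/2}$. By
\eqref{eq:sep} and \eqref{eq:tails}, Lemma~\ref{lem:gain} again applies to all
individuals with probability tending to one. For Step 1 it remains to verify
\eqref{eq:second} and \eqref{eq:first}. We omit the index $i$ and take
$|y|\le\delta$.

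\medskip\noindent
\textbf{Proof of \eqref{eq:second}.} The autocovariances of $\xi_t(y)$ are
$O(\eps)$ at lags $0$ and $1$, by \eqref{eq:xi}. They are $O(\eps^2)$ at lags
$2,\dots,m$, by (D2) and the bound $|\xi_t(y)|\le\ind\{|u_t-y|\le C\eps\}$. At
larger lags they are $O(T^{-5})$. Hence $\Var\{\sum_t\xi_t(y)\}\le CT\eps$, which
together with \eqref{eq:xi} gives \eqref{eq:second}.

\medskip\noindent
\textbf{Proof of \eqref{eq:first}.} The function $\varphi_y$ is convex with
subgradient $\varphi_y'(k)=\ind\{k>\tau T\}-\ind\{y\ge0\}$. Therefore
\[
\sum_t\xi_t(y)\varphi_y'(N_0(y))\le D(y)\le\sum_t\xi_t(y)\varphi_y'(N_h(y)).
\]
Let $N$ be either $N_0$ or $N_h$, and let $N^{(t)}$ be the same count without the
dates $s$ such that $|s-t|<m$. The values of $\varphi_y'$ at $N(y)$ and at
$N^{(t)}(y)$ agree outside the event
$\mathcal E_t=\{\tau T-2m<N^{(t)}(y)\le\tau T\}$. Apply the total variation bound
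to the retained past, the date $t$ and the retained future. The law of
$(\xi_t(y),N^{(t)}(y))$ is then within $CT^{-5}$ of the product of its marginals,
so
\begin{equation}\label{eq:block}
|\E[\xi_t(y)\varphi_y'(N(y))]|
\le|\E\xi_t(y)|+\E|\xi_t(y)|\,\P(\mathcal E_t)+CT^{-5}.
\end{equation}
Put $\ell=128m^2/(f_{\min}T)$. A residual falls in $(y,y+\ell]$ with probability
at least $64m^2/T$. By \eqref{eq:tails}, $N(y+\ell)-N(y)>4m$ except with
probability $CT^{-3}$. If this inequality and $\mathcal E_t$ both hold, then
$N(y)\le\tau T+2m<N(y+\ell)$. With $H(y)=\P\{N(y)>\tau T+2m\}$ we obtain
\[
\P(\mathcal E_t)\le H(y+\ell)-H(y)+CT^{-3}.
\]
The function $H$ is nondecreasing with values in $[0,1]$, so
$\int_\R\{H(y+\ell)-H(y)\}\,dy\le\ell$. Summing \eqref{eq:block} over $t$,
integrating over $y$ and using \eqref{eq:xi} gives
\[
\int_{-\delta}^\delta|\E D(y)|\,dy\le CT\eps(\delta^2+\ell)+CT^{-2}
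\le CT\eps\delta^2.
\]

\medskip\noindent
\textbf{Steps 2 and 3.} Splitting the autocovariances at lag $m$ shows that the
variance of $\sum_{i,t}\zeta_{it}$ is at most
$CnT(m\eps^3+T^{-4}\eps^2)\to0$. Its mean is unchanged. Next write
$S=n^{-1/2}\sum_iS_i$ with $S_i=T^{-1/2}\sum_t\widetilde X_{it}\psi(u_{it})$, and
let $w_t$ be a coordinate of $\widetilde X_{it}\psi(u_{it})$. It is bounded and
centered. For $t_1\le t_2\le t_3\le t_4$, separating the first or the last factor
gives
\[
|\E[w_{t_1}w_{t_2}w_{t_3}w_{t_4}]|\le C\min(b^{t_2-t_1},b^{t_4-t_3})
\le Cb^{(t_2-t_1)/2}\,b^{(t_4-t_3)/2}.
\]
These bounds sum to at most $CT^2$, so $\E\|S_i\|^4\le C$. Lyapunov's theorem and
(FD) give $S\dto\mathcal N(0,\widetilde L)$. Step 3 is unchanged. \qed

\subsection{Proof of Theorem~\ref{th:md}}

Until the last paragraph we consider one individual and omit $i$. Put $d=d_T$ and
$r=(\log T/T)^{1/2}$, so that $r\le d$ by (MI). A bar denotes an average over
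$t=1,\dots,T$. We write $V=O^*(a)$ if $\P(\|V\|>Ca)\le CT^{-2}$, uniformly in
$i$. Bernstein's inequality is used in the following form. For each fixed $k$, an
average of $T$ i.i.d.\ variables that are bounded by $C$ and have variance at
most $\sigma^2$ lies within $C_k(\sigma r+r^2)$ of its mean, except with
probability $2T^{-k}$.

For $\eta\in\{\tau-d,\tau,\tau+d\}$ let
$\widehat\theta_\eta=\widehat\gamma(\eta)-\gamma_0(\eta)$ and
\begin{gather*}
s_t(\theta)=Z_t\big(\eta-\ind\{Y_t\le Z_t\tr(\gamma_0(\eta)+\theta)\}\big),\qquad
\mu(\theta)=\E s_t(\theta),\\
B_\eta=\E[f_{Y|Z}(q_\eta(Z_1)|Z_1)Z_1Z_1\tr],\qquad
\phi_{t,\eta}=B_\eta^{-1}s_t(0),\qquad
R_\eta=-B_\eta^{-1}\{\bar s(0)+\mu(\widehat\theta_\eta)\}.
\end{gather*}
By (A1)--(A3), the eigenvalues of $B_\eta$ are at least
$\lambda=f_{\min}c_\lambda$, the vectors $\phi_{t,\eta}$ and $R_\eta$ are bounded
by $C$, and
\begin{equation}\label{eq:mu}
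\|\mu(\theta)+B_\eta\theta\|\le C\|\theta\|^2.
\end{equation}
Any $p+2$ of the $Z_t$ are linearly dependent, while the $Y_t$ are conditionally
independent with densities. So, almost surely, no fit has more than $p+1$ zero
residuals. Since zero is a subgradient at a minimizer,
\begin{equation}\label{eq:foc}
\Big\|\sum_ts_t(\widehat\theta_\eta)\Big\|\le(p+1)M.
\end{equation}
The first lemma is the classical representation, proved by the grid argument of
\citet{B66}.

\begin{lemma}\label{lem:bah}
$\bar\phi_\eta=O^*(r)$, $R_\eta=O^*(r^{3/2})$ and
$\widehat\theta_\eta=\bar\phi_\eta+R_\eta+O^*(r^2)$.
\end{lemma}

\begin{proof}
For some $C_0$ we have $\|\bar s(0)\|\le C_0r$ except with probability $CT^{-2}$.
Let $K=2C_0/\lambda$, and take a $T^{-1}$-net $\{\theta_j\}$ of the ball
$\|\theta\|\le Kr$ with at most $CT^{p+1}$ points. Then
$\E\|s_t(\theta_j)-s_t(0)\|^2\le Cr$. For $\|\theta-\theta_j\|\le1/T$,
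\[
\|s_t(\theta)-s_t(\theta_j)\|\le
M\ind\{|Y_t-Z_t\tr(\gamma_0(\eta)+\theta_j)|\le M/T\},
\]
and this indicator has mean at most $C/T$. Apply Bernstein's inequality to
$s_t(\theta_j)-s_t(0)$ and to the indicator, and take a union bound over $j$:
\begin{equation}\label{eq:osc}
\sup_{\|\theta\|\le Kr}\|\bar s(\theta)-\bar s(0)-\mu(\theta)\|=O^*(r^{3/2}).
\end{equation}
Outside the exceptional events, \eqref{eq:mu} gives
$\theta\tr\bar s(\theta)\le Kr(C_0r+Cr^{3/2})-\lambda K^2r^2<0$ whenever
$\|\theta\|=Kr$. The vector $-\bar s(\theta)$ is a subgradient of the convex
average loss, so $\|\widehat\theta_\eta\|\le Kr$. Now \eqref{eq:foc} and
\eqref{eq:osc} bound $R_\eta$, and \eqref{eq:mu} gives the expansion.
\end{proof}

\begin{lemma}\label{lem:add}
$\|\E R_\eta\|\le C/T$. If $w_t=w(Y_t,Z_t)$ is centered and bounded by $C$, then
$\|\E[\bar wR_\eta]\|\le Cr/T$.
\end{lemma}

\begin{proof}
Add an independent copy $(Y_0,Z_0)$ of the observations. Let $\widetilde\theta$
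be the minimizer of smallest norm for the enlarged sample. It is a symmetric
function of the $T+1$ observations.

If the residual of observation $0$ at $\widetilde\theta$ is nonzero, then
$s_0(\widehat\theta_\eta)=s_0(\widetilde\theta)$. For otherwise this residual
would vanish at some point of the segment from $\widetilde\theta$ to
$\widehat\theta_\eta$. At that point the loss of observation $0$ is smaller than
at $\widetilde\theta$, and by convexity the total loss of the others is no
larger. This contradicts the optimality of $\widetilde\theta$.

Let $\omega$ be a bounded symmetric function of the $T+1$ observations. By
exchangeability, \eqref{eq:foc} for the enlarged sample, and the bound $p+1$ on
the number of zero residuals,
\[
\|\E[\omega s_0(\widehat\theta_\eta)]\|
\le\Big\|\E\Big[\frac{\omega}{T+1}\sum_{t=0}^Ts_t(\widetilde\theta)\Big]\Big\|
+\frac{(p+1)M}{T+1}\E|\omega|\le\frac CT\E|\omega|.
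\]
For $\omega=1$ the expectation on the left is
$\E\mu(\widehat\theta_\eta)=-B_\eta\E R_\eta$, which proves the first claim. For
$\omega=\bar w+w_0/T$ we have $\E|\omega|\le CT^{-1/2}$, and that expectation is
\[
\E[\bar w\mu(\widehat\theta_\eta)]+T^{-1}\E[w_0s_0(\widehat\theta_\eta)]
=-B_\eta\E[\bar wR_\eta]+O(r/T).
\]
Here we used $T^{-1}\E[w_0s_0(0)]=\E[\bar w\bar s(0)]$ and
$\E\|s_0(\widehat\theta_\eta)-s_0(0)\|\le C\E\min(\|\widehat\theta_\eta\|,1)\le Cr$.
\end{proof}

\noindent
\textbf{Expansion of the weights.} Let
$e=\{\gamma_0(\tau+d)-\gamma_0(\tau-d)\}/(2d)$, and define $\widehat e$ in the
same way from $\widehat\gamma$. Since
$\partial_\eta q_\eta(z)=1/f_{Y|Z}(q_\eta(z)|z)$, conditions (A2) and (A3) give
\[
f_{\min}\le\frac1{Z_t\tr e}\le f_{\max},\qquad
B^\circ:=\E\frac{Z_1Z_1\tr}{Z_1\tr e}=B_\tau+O(d),\qquad
B_{\tau\pm d}=B_\tau+O(d).
\]
The vector $\chi_t=\phi_{t,\tau+d}-\phi_{t,\tau-d}$ is centered and bounded. The
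two indicators in it differ with probability $2d$, so $\E\|\chi_t\|\le Cd$. Put
$\Delta=(\bar\chi+R_{\tau+d}-R_{\tau-d})/(2d)$. Bernstein's inequality,
Lemma~\ref{lem:bah} and $r\le d$ yield
\[
\|\Delta\|\le C/d,\qquad
\Delta=O^*(rd^{-1/2}+r^{3/2}d^{-1})=O^*(r^{1/2}),\qquad
\widehat e-e=\Delta+O^*(r).
\]
Expand $1/(Z_t\tr\widehat e)$ to first order around $e$, and replace sample
averages by their means. This gives
\[
\widehat B=B^\circ-\sum_{k=1}^{p+1}\Delta_k\,
\E\frac{(Z_1)_kZ_1Z_1\tr}{(Z_1\tr e)^2}+O^*(r),\qquad \widehat A=A+O^*(r).
\]
The map $(A,B)\mapsto(JB^{-1}AB^{-1}J\tr)^{-1}$ is smooth on pairs of positive
definite matrices, and $(A,B^\circ)$ stays in a compact set of such pairs. Hence
there are bounded deterministic matrices $P_0,\dots,P_{p+1}$ with
\begin{equation}\label{eq:weights}
\widehat W^{-1}=P_0+\sum_{k=1}^{p+1}\Delta_kP_k+O^*(r),\qquad P_0=W^{-1}+O(d).
\end{equation}
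Multiplying by the expansion in Lemma~\ref{lem:bah}, we obtain
\begin{gather*}
\widehat W^{-1}(\widehat\beta-\beta_0)=W^{-1}J\bar\phi_\tau+V+O^*(r^2),\\
V=(P_0-W^{-1})J\bar\phi_\tau+P_0JR_\tau+\sum_{k=1}^{p+1}\Delta_kP_kJ\bar\phi_\tau.
\end{gather*}
By Lemma~\ref{lem:add}, $\E R_\tau=O(1/T)$ and
\[
\E[\Delta\bar\phi_\tau\tr]
=\frac1{2d}\Big\{\frac1T\E[\chi_1\phi_{1,\tau}\tr]+O(r/T)\Big\}=O(1/T).
\]
Thus $\E V=O(1/T)$. Using the deterministic bounds on the exceptional events,
\[
\E\|V\|^2\le C(d^2/T+r^3+T^{-2}d^{-2})=o(1/T).
\]

\medskip\noindent
\textbf{Averaging over individuals.} The $V_i$ are independent, so
$\sqrt{T/n}\sum_iV_i$ has mean $O(\sqrt{n/T})$ and variance $o(1)$. All the $O^*$
bounds hold simultaneously for $i\le n$ with probability at least $1-CnT^{-2}$,
and $\sqrt{nT}\,r^2\to0$ by (I). Therefore
\[
\sqrt{\frac Tn}\sum_i\widehat W_i^{-1}(\widehat\beta_i-\beta_0)
=\frac1{\sqrt{nT}}\sum_{i,t}W_i^{-1}J\phi_{it,\tau}+o_P(1).
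\]
The vectors $W_i^{-1}J\phi_{it,\tau}$ are independent, centered and bounded, with
covariance $W_i^{-1}$. By Lindeberg's theorem the right side converges in
distribution to $\mathcal N(0,\Sigma_1^{-1})$. Finally, \eqref{eq:weights} shows
that $n^{-1}\sum_i\widehat W_i^{-1}\to\Sigma_1^{-1}$ in probability, and
Slutsky's lemma completes the proof. \qed

\end{document}
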